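\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper]{geometry}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fh}{\widehat{f}_\alpha}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmrk}{Remark}

\begin{document}

\begin{center}
\textbf{A Short Proof of Uniform Consistency for\\ Weighted Support Vector Machines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A diagnostic rule must trade false positives against false negatives, and the
appropriate trade-off is often chosen after the data have been seen. A weighted
support vector machine (SVM) supplies one rule for each relative cost. Luckett et
al.\ justified the resulting receiver operating characteristic (ROC) curve with a
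theorem stating that the risks of these rules are consistent uniformly in the
weight. We give a short, self-contained proof of this theorem under the original
conditions on the penalty, $\lambda_n \to 0$ and $n\lambda_n \to \infty$. One
elementary inequality, applied to each observation in turn, takes the place of
the empirical process theory in the original proof, and of both symmetrization
and contraction in the usual Rademacher analysis. The proof covers all continuous
kernels at once, needs no moment conditions, and allows the penalty to depend on
the weight and on the data.
\end{abstract}

\section{Introduction}

In screening and diagnosis, missing a case of disease and raising a false alarm
rarely have the same consequences. The support vector machine (SVM) of
\cite{cortes1995} can be adapted to this asymmetry by giving the two classes
weights $\alpha$ and $1-\alpha$, and letting $\alpha$ vary traces out a receiver
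operating characteristic (ROC) curve \citep{veropoulos1999}. An investigator will
usually select $\alpha$ after looking at the curve, so guarantees are needed for
all weights simultaneously. The main theoretical result of \cite{luckett2018},
their Theorem~3.5, is such a guarantee: for linear, polynomial, and Gaussian
kernels, the risk of the fitted rule approaches the optimal risk uniformly over
$\alpha \in [0,1]$. We present a simpler proof of that theorem.

\cite{luckett2018} treat a fixed weight using Donsker classes, following
\cite{zhao2012}. For uniformity they turn to Vapnik--Chervonenkis (VC) and VC-hull
classes, with separate arguments for polynomial and Gaussian kernels, and then to
preservation theorems for Glivenko--Cantelli classes \citep{kosorok2008}. A
difficulty for any argument of this kind is that the fitted functions need not
remain in a fixed ball as the penalty vanishes. Leave-one-out and stability
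arguments avoid empirical processes \citep{bousquet2002, zhang2004}. However, they
analyze one optimization problem at a time and do not directly control a supremum
over $\alpha$. \cite{brault2019} consider a continuum of weights, but for a
different estimator and for a risk that is integrated over the weight.

The simplest established tool that does control the supremum is Rademacher
complexity \citep{bartlett2002}; see \cite{bandeira2026} for a recent account and
Section~7 of \cite{blanchard2016} for its use with unequal costs. In that approach
one confines the estimator to a ball, symmetrizes with an independent copy of the
sample, removes the loss function by the contraction inequality
\citep{ledoux1991}, and bounds the Rademacher average of the ball. The contraction
inequality is itself proved by induction over the observations
\citep[see][]{meir2003}. Our main observation is that this induction can be run
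directly on the centered loss, with an inductive step that is no longer than the
usual one. The second sample and the symmetrization lemma are then unnecessary.
Keeping the penalty inside the supremum, as is done for offset Rademacher
complexities \citep{liang2015, zhang2023}, also removes the ball, and the argument
ends by completing a square. The only probabilistic theorems that we use are the
law of large numbers and Markov's inequality.

Section~\ref{setup} describes the estimator and the assumption under which it is
studied. Section~\ref{theory} states two lemmas and the uniform consistency
theorem, and Section~\ref{conc} concludes. The complete proof is in Appendix~A.
Appendix~B contains supplementary facts that the proof does not use.

\section{Weighted Support Vector Machines} \label{setup}

\subsection{Estimation}

Let $(\bX_i, A_i)$, $i = 1,\ldots,n$, be independent draws from the distribution
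$P$ of $(\bX, A)$, where $\bX \in \mathcal{X} \subseteq \mathbb{R}^p$ and
$A \in \{-1,1\}$, and write $\E_n$ for the sample average. For $\alpha \in [0,1]$,
an error costs $C_1(\alpha) = \alpha$ when $A = 1$ and $C_{-1}(\alpha) = 1-\alpha$
when $A = -1$. With $\phi(u) = \max(0, 1-u)$, the weighted hinge loss of a
function $f$ is $L_\alpha(f) = C_A(\alpha)\phi\{Af(\bX)\}$.

Let $k$ be a continuous positive semidefinite kernel on $\mathcal{X}$, such as a
linear, quadratic, polynomial, or Gaussian kernel. Its reproducing kernel Hilbert
space $\cH_k$ satisfies $f(\bx) = \langle f, k(\cdot,\bx)\rangle$ and
$\|k(\cdot,\bx)\|^2 = k(\bx,\bx)$. It is separable, because it is the closed span
of the image of the continuous map $\bx \mapsto k(\cdot,\bx)$. Given
$\lambda_n > 0$, the weighted SVM $\fh$ is the function that attains
\begin{equation} \label{wsvm}
Q_n(\alpha) = \min_{f \in \cH_k} \left\{ \E_n L_\alpha(f) + \lambda_n \|f\|^2 \right\}.
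\end{equation}
The fitted classifier is $\mathrm{sign}(\fh)$. We set $\mathrm{sign}(0) = 1$; the
opposite choice works equally well.

\subsection{Risk and Approximation}

The risk and the $\phi$ risk of a measurable function $f$ are
$$
\cR_\alpha(f) = \E\big( C_A(\alpha) 1[\mathrm{sign}\{f(\bX)\} \ne A] \big)
\quad \text{and} \quad
\cR_{\alpha,\phi}(f) = \E L_\alpha(f) \in [0,\infty].
$$
Their infima over all measurable $f$ are denoted by $\cR^*_\alpha$ and
$\cR^*_{\alpha,\phi}$. We assume that
\begin{equation} \label{approx}
\inf_{f \in \cH_k} \cR_{\alpha,\phi}(f) = \cR^*_{\alpha,\phi}
\quad \text{for each } \alpha \in (0,1).
\end{equation}

\begin{rmrk} \label{assume.rmrk}
Theorem~3.5 of \cite{luckett2018} is subject to a standing assumption, made at the
start of their Section~3, that the chosen class contains a minimizer of
$\cR_{\alpha,\phi}$ over all measurable functions. Condition~(\ref{approx}) is
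weaker, since the infimum need not be attained. We show in Appendix~B that
(\ref{approx}) holds for every $P$ when the kernel is Gaussian, and that the
theorem is false for the linear kernel if the assumption is simply deleted.
\end{rmrk}

\section{Uniform Consistency} \label{theory}

The proof compares the optimal value $Q_n(\alpha)$ with two risks. Up to errors
that are small uniformly in $\alpha$, we show that
$$
\cR_\alpha(\fh) + \cR^*_\alpha \;\le\; Q_n(\alpha) \;\le\; 2\cR^*_\alpha.
$$
Our first lemma relates the risk to the hinge loss. With $B = \mathcal{X}$ it is
the weighted form of an inequality of \cite{zhang2004}
\citep[see also][]{bartlett2006, scott2010}. The set $B$ will let us ignore the
region where the kernel is large. A proof is included in Appendix~A.

\begin{lem} \label{calib}
For every $\alpha \in [0,1]$, measurable function $f$, and measurable set
$B \subseteq \mathcal{X}$,
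$$
\cR_\alpha(f) + \cR^*_\alpha \le \E\{L_\alpha(f) 1(\bX \in B)\} + \Pr(\bX \notin B).
$$
Moreover, $\cR^*_{\alpha,\phi} = 2\cR^*_\alpha$.
\end{lem}

The second lemma says that the penalty pays for overfitting on the whole Hilbert
space at once. The bound itself also follows from symmetrization and contraction
with the penalty retained \citep[cf.][]{zhang2023}. Our contribution is the direct
proof in Appendix~A. It replaces one summand at a time, in the manner of
\cite{lindeberg1922}, and borrows from the proof of the contraction inequality the
device of interchanging two functions to remove an absolute value.

\begin{lem} \label{replace}
Let $V, V_1, \ldots, V_n$ be independent, identically distributed, bounded random
elements of a separable Hilbert space $\cH$, let $\lambda > 0$, and set
$$
S = \sup_{f \in \cH} \left\{ (\E - \E_n)\phi(\langle f, V\rangle) - \lambda\|f\|^2 \right\}.
$$
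Then $S \ge 0$ and $\E S \le \E\|V\|^2 / (n\lambda)$.
\end{lem}

\noindent
The weight does not appear in this lemma. We apply it once to each class, and
convex combinations of the two resulting inequalities cover every $\alpha$. This
gives the lower bound on $Q_n(\alpha)$. For the upper bound, rounding both costs up
to multiples of $1/m$ reduces the problem to $m$ fixed weights, where the law of
large numbers applies. The details are in Appendix~A.

\begin{thm} \label{main}
Let $k$ be a continuous kernel and let $P$ be any distribution satisfying
(\ref{approx}). If $\lambda_n \to 0$ and $n\lambda_n \to \infty$, then
\begin{equation} \label{bayes}
\sup_{\alpha \in [0,1]} \left\{ \cR_\alpha(\fh) - \cR^*_\alpha \right\} \xrightarrow{P} 0.
\end{equation}
Consequently, if $\bar{\cH}_k$ is the closure of $\cH_k$, or any other class of
measurable functions containing $\cH_k$, then
\begin{equation} \label{closure}
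\sup_{\alpha \in [0,1]} \Big| \cR_\alpha(\fh) - \inf_{f \in \bar{\cH}_k} \cR_\alpha(f) \Big|
\xrightarrow{P} 0.
\end{equation}
\end{thm}

\noindent
By Remark~\ref{assume.rmrk}, this contains Theorem~3.5 of \cite{luckett2018}, with
all of its kernels and including the endpoints $\alpha = 0$ and $\alpha = 1$. We
bound both suprema by measurable random variables, so the convergence holds in
outer probability and their measurability need not be checked.

\cite{luckett2018} require the same penalty for every weight. The same proof
removes this restriction. For example, the penalty may be cross-validated
separately at each point of the ROC curve, within a suitable range.

\begin{cor} \label{tuning}
Theorem~\ref{main} remains true if $\lambda_n$ depends on $\alpha$ and on the data,
provided that $\lambda_n' \le \lambda_n \le \lambda_n''$ for positive deterministic
sequences, free of $\alpha$, with $n\lambda_n' \to \infty$ and $\lambda_n'' \to 0$.
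\end{cor}

\section{Conclusion} \label{conc}

Uniform consistency of the weighted SVM follows from three features of its
objective: the hinge loss is Lipschitz and controls the excess risk, the penalty
is a squared Hilbert norm, and the costs are affine in the weight. The form of the
kernel matters only through the approximation condition~(\ref{approx}). We have
not treated the weak convergence result on which \cite{luckett2018} base their
confidence bands. It would be interesting to know whether it admits a similarly
direct argument.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{calib}]
Condition on $\bX = \bx$, and write $d = \mathrm{sign}\{f(\bx)\}$, $t = |f(\bx)|$,
$w_a = C_a(\alpha)\Pr(A = a \mid \bX = \bx)$, and $w = \min(w_1, w_{-1})$. The
conditional risk of $f$ is $w_{-d}$. The smallest possible conditional risk is $w$,
which is attained by the Bayes classifier
$D^*_\alpha = \mathrm{sign}(w_1 - w_{-1})$. The conditional $\phi$ risk of $f$ is
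$$
w_{-d}(1+t) + w_d\,\phi(t) \;\ge\; w_{-d} + w\{t + \phi(t)\} \;\ge\; w_{-d} + w.
$$
Use this on $B$, use $w_{-d} + w \le w_1 + w_{-1} \le 1$ off $B$, and integrate to
obtain the first claim. Taking $B = \mathcal{X}$ gives
$\cR_{\alpha,\phi}(f) \ge 2\cR^*_\alpha$. Equality holds at $f = D^*_\alpha$,
because $\phi(1) = 0$ and $\phi(-1) = 2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{replace}]
Taking $f = 0$ shows that $S \ge 0$. Write $\mu(f) = \E\phi(\langle f, V\rangle)$,
and let $\epsilon, \epsilon_1, \ldots, \epsilon_n$ be uniform random signs,
independent of each other and of everything else. Let $G : \cH \to \mathbb{R}$ be
continuous, with $G(f) \le c_1 - c_2\|f\|^2$ for some $c_1, c_2 > 0$. The suprema
below are then bounded, and they are measurable by separability. We have
\begin{align}
\E \sup_f \big\{ G(f) &+ \mu(f) - \phi(\langle f, V\rangle) \big\} \notag \\
&\le \sup_g \big\{ \tfrac12 G(g) + \mu(g) \big\}
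   + \E \sup_f \big\{ \tfrac12 G(f) - \phi(\langle f, V\rangle) \big\} \notag \\
&\le \E \sup_{f,g} \big\{ \tfrac12 G(g) + \tfrac12 G(f)
   + \phi(\langle g, V\rangle) - \phi(\langle f, V\rangle) \big\} \notag \\
&\le \E \sup_{f,g} \big\{ \tfrac12 G(g) + \tfrac12 G(f) + \langle g - f, V\rangle \big\} \notag \\
&= \E \sup_f \big\{ G(f) + 2\epsilon\langle f, V\rangle \big\}. \label{step}
\end{align}
The first inequality splits the supremum in two. The second moves the supremum
over $g$ inside the expectation that defines $\mu(g)$. The third uses
$\phi(u) - \phi(v) \le |u - v|$; the absolute value can be dropped because
$G(g) + G(f)$ is symmetric in $f$ and $g$. The equality is obtained by averaging
over the two values of $\epsilon$.

Now start from
$$
n\,\E S = \E \sup_f \Big[ \sum_{i=1}^n \big\{ \mu(f) - \phi(\langle f, V_i\rangle) \big\}
 - n\lambda\|f\|^2 \Big].
$$
For $i = 1, \ldots, n$ in turn, replace the $i$th summand by
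$2\epsilon_i\langle f, V_i\rangle$. No replacement decreases the expectation:
condition on $(V_j, \epsilon_j)$ for $j \ne i$, and apply (\ref{step}) with $G$
equal to the sum of all the other terms, including $-n\lambda\|f\|^2$. Completing
the square and using the orthogonality of the signs, we obtain
\[
n\,\E S \le \E \sup_f \Big\{ 2\Big\langle f, \sum_{i=1}^n \epsilon_i V_i \Big\rangle
 - n\lambda\|f\|^2 \Big\}
 = \frac{\E\|\sum_{i=1}^n \epsilon_i V_i\|^2}{n\lambda}
 = \frac{\E\|V\|^2}{\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix an integer $m \ge 1$ and let $B = \{\bx : k(\bx,\bx) \le m\}$.

First, we bound $Q_n(\alpha)$ from below. For $a = \pm 1$, let
$I_a = 1(A = a, \bX \in B)$, and let $S_{n,a}$ be the supremum in
Lemma~\ref{replace} for $V = a I_a k(\cdot,\bX)$ and $\lambda = \lambda_n$. Then
$S_{n,a} \ge 0$ and $\E S_{n,a} \le m/(n\lambda_n) \to 0$. By Markov's inequality
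and the law of large numbers,
$$
W_n = \max_{a = \pm 1} \big\{ S_{n,a} + (\E - \E_n) I_a \big\} \xrightarrow{P} 0.
$$
Since $I_a\phi\{af(\bX)\} = \phi(\langle f, V\rangle) + I_a - 1$, every
$f \in \cH_k$ satisfies
$$
(\E - \E_n)\big[ I_a\phi\{af(\bX)\} \big] \le \lambda_n\|f\|^2 + W_n, \qquad a = \pm 1.
$$
Multiply by $C_a(\alpha)$ and sum over $a$. The costs sum to one and
$L_\alpha(f) \ge 0$, so
\begin{equation} \label{overfit}
\E\{L_\alpha(f) 1(\bX \in B)\} \le \E_n L_\alpha(f) + \lambda_n\|f\|^2 + W_n
\end{equation}
for all $f \in \cH_k$ and $\alpha \in [0,1]$ simultaneously. Taking $f = \fh$ and
applying Lemma~\ref{calib} gives
\begin{equation} \label{lower}
\cR_\alpha(\fh) + \cR^*_\alpha \le Q_n(\alpha) + W_n + \Pr(\bX \notin B).
\end{equation}

Next, we bound $Q_n(\alpha)$ from above. Let $\beta_j = j/(m+1)$ for
$j = 1, \ldots, m$. By (\ref{approx}) and Lemma~\ref{calib}, there are fixed
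functions $g_j \in \cH_k$ with $\E L_{\beta_j}(g_j) < 2\cR^*_{\beta_j} + 1/m$. By
the law of large numbers and $\lambda_n \to 0$, with probability tending to one,
\begin{equation} \label{grid}
Q_n(\beta_j) \le \E_n L_{\beta_j}(g_j) + \lambda_n\|g_j\|^2 \le 2\cR^*_{\beta_j} + 1/m,
\qquad j = 1, \ldots, m.
\end{equation}
Each $\alpha \in [0,1]$ lies in some interval $[(j-1)/m,\, j/m]$. Then
$\alpha \le j/m$ and $1 - \alpha \le (m+1-j)/m$, that is,
$C_a(\alpha) \le (1 + 1/m) C_a(\beta_j)$ for $a = \pm 1$. The same interval
contains $\beta_j$, so $|C_a(\alpha) - C_a(\beta_j)| \le 1/m$ and hence
$\cR^*_{\beta_j} \le \cR^*_\alpha + 1/m$. Also $Q_n(\beta_j) \le 1$, by taking
$f = 0$ in (\ref{wsvm}). Thus (\ref{grid}) implies
\begin{equation} \label{upper}
Q_n(\alpha) \le (1 + 1/m) Q_n(\beta_j) \le Q_n(\beta_j) + 1/m \le 2\cR^*_\alpha + 4/m.
\end{equation}

By (\ref{lower}) and (\ref{upper}), with probability tending to one,
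$$
\sup_{\alpha \in [0,1]} \left\{ \cR_\alpha(\fh) - \cR^*_\alpha \right\}
 \le W_n + 4/m + \Pr\{k(\bX,\bX) > m\}.
$$
The last two terms are arbitrarily small for large $m$, and
$W_n \xrightarrow{P} 0$ for each $m$. This proves (\ref{bayes}). Finally,
(\ref{closure}) follows from
$\cR^*_\alpha \le \inf_{f \in \bar{\cH}_k} \cR_\alpha(f) \le \cR_\alpha(\fh)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tuning}]
Define $W_n$ using $\lambda_n'$. Then (\ref{overfit}) holds with $\lambda_n'$, and
hence with any larger penalty, so (\ref{lower}) is unchanged. The minimum in
(\ref{wsvm}) is nondecreasing in the penalty, so the bound
$Q_n(\alpha) \le 2\cR^*_\alpha + 4/m$ for $\lambda_n''$ implies the same bound for
$\lambda_n$. The two bounds combine as before.
\end{proof}

\section*{Appendix B}

\emph{The Gaussian kernel.} Theorem~4.63 of \cite{steinwart2008} states that the
reproducing kernel Hilbert space of a Gaussian kernel on $\mathbb{R}^p$ is dense in
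$L_q(\nu)$ for every finite Borel measure $\nu$ and $1 \le q < \infty$. The
restrictions of its members to $\mathcal{X}$ form $\cH_k$. Take $q = 1$ and let
$\nu$ be the distribution of $\bX$. Since $D^*_\alpha$ attains
$\cR^*_{\alpha,\phi}$ and $\phi$ is Lipschitz,
$\cR_{\alpha,\phi}(f) - \cR^*_{\alpha,\phi} \le \E|f(\bX) - D^*_\alpha(\bX)|$.
Hence (\ref{approx}) holds for every $P$.

\medskip
\noindent
\emph{The linear kernel without (\ref{approx}).} Let $k(x,y) = xy$ on $\mathbb{R}$
and $\alpha = 1/2$. Let $(X,A)$ equal $(1,1)$ with probability $2/3$ and $(4,-1)$
otherwise. For $f(x) = \theta x$, the objective in (\ref{wsvm}) is convex in
$\theta$, and its derivative at zero is $-\E_n(AX)/2$, which tends to $1/3$ almost
surely. The fitted slope is therefore eventually negative, and its risk is $1/3$.
Any positive slope has risk $1/6$, so (\ref{closure}) fails.

\medskip
\noindent
\emph{An unpenalized intercept.} Software often fits $f + b$ with
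$b \in \mathbb{R}$ unpenalized. Theorem~\ref{main} holds for this estimator too,
with $\cH_k + \mathbb{R}$ in place of $\cH_k$. The proof of (\ref{upper}) is
unchanged. For (\ref{lower}), let $b'$ be the point of $[-r,r]$ nearest to $b$,
where $r = 1 + \sqrt{m}\|f\|$. On $B$ we have $|f| \le r - 1$, so there $f + b'$ has
the same sign as $f + b$ and no larger hinge loss. Moreover,
$\|f\|^2 + b'^2 \le (1+2m)(\|f\|^2 + 1)$. Apply Lemma~\ref{replace} in
$\cH_k \oplus \mathbb{R}$, with $V = aI_a(k(\cdot,\bX), 1)$ and
$\lambda = \lambda_n/(1+2m)$. In place of (\ref{overfit}), this gives
$$
\E\{L_\alpha(f + b') 1(\bX \in B)\} \le \E_n L_\alpha(f + b) + \lambda_n\|f\|^2 + \lambda_n + W_n.
$$
Lemma~\ref{calib}, applied to the function equal to $f + b'$ on $B$ and to $f + b$
elsewhere, now yields (\ref{lower}) with $W_n + \lambda_n$ in place of $W_n$.

\end{document}
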